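\documentclass{article}
\usepackage{amsthm, amssymb, amsmath, array}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}[section]

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\zero}{\mathrm{zero}}
\newcommand{\one}{\mathrm{one}}
\newcommand{\out}{\mathrm{out}}

\title{Parallel Decomposable Minimization with Sparse Incidence Relations:\\ Submodularity or a Square-Root Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Solvers for decomposable submodular function minimization (DSFM) find a min-norm point in a sum of base polytopes, and sparse incidence relations let them work in parallel. We determine how much parallelism sparsity provides without submodularity. Add to the cut functions one fixed type of component, given by a polytope with constant coordinate sum. If it is a base polytope, inverse polynomial accuracy is attainable in polylogarithmic randomized parallel time. Otherwise the problem is P-hard, and parallel time $N^{1/2-\gamma}$ on $N$ variables would give a polynomial parallel speedup for every small-memory computation. The exponent $1/2$ matches interior point methods. The main tool is a simulation of circuits of depth $T$ and width $b$ by linear programs of size $T^{2+\delta}b^{O(1)}$ that tolerate inverse polynomial errors. It also shows that, unless such a universal speedup exists, the exponent in the $\sqrt{n}$ iteration bound for linear programming cannot be lowered by any method with parallelizable iterations.
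\end{abstract}

\section{Introduction}

A function $F:2^{[N]}\to\R$ is submodular when $F(S)+F(S')\geq F(S\cup S')+F(S\cap S')$ for all $S,S'\subseteq[N]$~\cite{fujishige}. In learning and vision, $F$ is often a sum of $R$ simple submodular components, and minimizing it is called decomposable submodular function minimization (DSFM)~\cite{stobbe}. Continuous solvers~\cite{jegelka,nishihara,ene} treat DSFM as the min-norm point problem
\begin{align}\label{dual}
\min_{y_1\in\cB_1,\ldots,y_R\in\cB_R}\ \frac12\Big\|\sum_{r\in[R]}y_r\Big\|_2^2,
\end{align}
where $\cB_r$ is the base polytope of the $r$-th component. Li and Milenkovic~\cite{li} showed that \emph{incidence relations}, which record the variables that each component depends on, govern how well these solvers parallelize. Their parallel steps make sense for arbitrary polytopes with small supports, and submodularity enters only through the convergence analysis. This raises the question of how much parallelism is due to sparse incidence and how much is due to submodularity.

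Later work gives upper bounds on both sides. For submodular components of constant size, Axiotis et al.~\cite{axiotis} reduced DSFM to polylogarithmically many maximum flow computations. For general convex components of constant size, Dong et al.~\cite{dong} showed that nearly linearly many oracle calls suffice, but their calls are sequential. At high accuracy, the standard parallel bound is the $\widetilde O(\sqrt R)$ iterations of an interior point method~\cite{renegar,nn,lsz}. Even for linear programming, no method with a smaller exponent and comparably simple iterations is known. The number of constraints can be replaced by the rank~\cite{leesidford}, and the exponent has been lowered for unit capacity flows~\cite{madry}.

Existing lower bounds do not settle the matter. Linear programming and maximum flow are P-hard~\cite{dlr,gss}, but the classical reductions need exponentially small errors or exponentially large weights. Geometric lower bounds for interior point methods~\cite{deza,agv} apply to methods that stay near a central path, and also use an exponential range of scales. The bounds of Nemirovski~\cite{nemirovski} and Bubeck et al.~\cite{bubeck} for parallel convex optimization concern black-box functions that depend on all the variables. The closest work is that of Kalai, Raz and Regev~\cite{krr16}. They proved P-hardness of approximate linear programming over a fixed polyhedron, using the no-signaling proofs of Kalai, Raz and Rothblum~\cite{krr14}. That reduction has quasi-polynomial size, so it does not identify an exponent.

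We prove that the exponent is $1/2$, in the sense of a tight reduction. Every circuit of depth $T$ and width $b$ is simulated by a linear program of size $T^{2+\delta}b^{O(1)}$ that tolerates inverse polynomial errors (Theorem~\ref{thm:sim}). Hence, a polynomial improvement on the parallel time of interior point methods would speed up all sequential computations that use little memory, even if it applied only to programs with three variables per constraint (Theorem~\ref{thm:lp}). For problem~\eqref{dual} we obtain a dichotomy (Theorem~\ref{thm:dich}): base polytopes allow polylogarithmic parallel time, while any other polytope with constant coordinate sum brings the full square-root barrier. Table~\ref{tab} collects the results. The reductions are unconditional. The resulting lower bounds on time rest on a hypothesis, as they must unless one separates P from NC.

\begin{table}[h]
\centering
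\begin{tabular}{|p{3.3cm}<{\centering}|p{4.6cm}<{\centering}|p{5.2cm}<{\centering}|}
\hline
 & Prior work & This work\\
\hline
Problem~\eqref{dual}, base polytopes & $\widetilde O(1)$ maximum flows~\cite{axiotis} & In RNC (a consequence of~\cite{axiotis,kuw})\\
\hline
Problem~\eqref{dual}, any other polytope & $\widetilde O(\sqrt N)$ linear systems~\cite{nn} & P-hard; parallel time $N^{1/2-\gamma}$ is impossible$^*$\\
\hline
Linear programs of size $n$ & $\widetilde O(\sqrt n)$ linear systems~\cite{renegar} & P-hard; parallel time $n^{1/2-\gamma}$ is impossible$^*$\\
\hline
\end{tabular}
\caption{Parallel complexity with polynomially many processors, polynomially bounded data, inverse polynomial accuracy and bounded degrees. The polytopes have constant coordinate sum. Starred entries hold for every $\gamma>0$ under the sequentiality hypothesis of Section~\ref{sec:circuits}.}
\label{tab}
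\end{table}

\section{Background, Notation and Problem Formulation}

The base polytope of a submodular function $F_r$ with $F_r(\emptyset)=0$ consists of the vectors $y$ with $y(S)\leq F_r(S)$ for all $S$ and $y([N])=F_r([N])$, where $y(S)=\sum_{i\in S}y_i$. We use the following characterization, due to Tomizawa.

\begin{lemma}[see~\cite{fujishige}]\label{lem:edges}
A polytope is the base polytope of a submodular function if and only if each of its edges is parallel to a difference $e_i-e_{i'}$ of two unit vectors.
\end{lemma}

For arbitrary polytopes $\cB_r$, let $f_r(x)=\max_{y\in\cB_r}\langle y,x\rangle$. Problem~\eqref{dual} is dual to
\begin{align}\label{primal}
\min_{x\in\R^N}\ \sum_{r\in[R]}f_r(x)+\frac12\|x\|_2^2,
\end{align}
whose unique solution is $x^*=-\sum_ry_r^*$. As in~\cite{li}, an element $i$ is \emph{incident} to component $r$ if $f_r$ depends on $x_i$. We write $S_r$ for the set of these elements, and $\mu_i$ for the number of components incident to $i$.

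\begin{definition}
Fix a rational polytope $\cP\subset\R^k$ on which the sum of the coordinates is constant. An instance of $\mathrm{DM}(\cP)$ is an instance of~\eqref{primal} in which each $\cB_r$ is one of the following:
\begin{itemize}
\item a copy of $w_r\cP$ placed on $k$ distinct elements;
\item a segment $w_r[e_i-e_{i'},e_{i'}-e_i]$, the base polytope of a graph edge;
\item a point $\pm w_re_i$, the base polytope of a modular function.
\end{itemize}
The weights $w_r$ are positive integers written in unary. The task is to find $x$ with $\|x-x^*\|_\infty\leq1$.
\end{definition}

Multiplying all weights by a constant multiplies $x^*$ by the same constant, so this task is equivalent to reaching inverse polynomial accuracy. It is also solved by any $1/2$-optimal solution $y$ of~\eqref{dual}, through $x=-\sum_ry_r$.

\subsection{Circuits and Parallel Time}\label{sec:circuits}

All parallel algorithms in this paper use polynomially many processors. NC and RNC denote deterministic and randomized polylogarithmic parallel time. A \emph{circuit} of width $b\geq2$ and depth $T$ consists of an input in $\{0,1\}^b$ and $T$ layers. A layer is a map $\Gamma:\{0,1\}^b\to\{0,1\}^b$ in which each output $\Gamma_i$ depends on at most two bits. The \emph{value} $\beta\in\{0,1\}$ of the circuit is the first bit of the final state. Computing it is P-complete.

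\begin{definition}
The \emph{sequentiality hypothesis} states that there is no $\gamma>0$ for which a randomized parallel algorithm computes the value of all circuits in time $T^{1-\gamma}b^{O(1)}$.
\end{definition}

If the hypothesis failed, then $T$ iterations of \emph{any} map given by a Boolean circuit of size $s$ could be computed in parallel time $T^{1-\gamma}s^{O(1)}$. This includes iterated hashing and repeated modular squaring, whose sequential nature underlies time-lock puzzles and delay functions~\cite{rsw,boneh}. Using reductions to rule out polynomial parallel speedups goes back to Condon~\cite{condon}.

\section{Parallel Complexity with Sparse Incidence Relations}\label{sec:main}

We proceed in three steps. We first simulate circuits by linear programs that tolerate errors. We then make these programs sparse, which gives the result on interior point methods. Finally, we express them by components of any given non-submodular type. All proofs are in the Supplement. The first step is the following theorem.

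\begin{theorem}\label{thm:sim}
For every $\delta>0$ there are a constant $c$ and an NC algorithm with the following property. Given a circuit of width $b$, depth $T$ and value $\beta$, it outputs an integer matrix $G$ with two marked columns, $\one$ and $\out$, such that:
\begin{enumerate}
\item the dimensions of $G$ and the sum of the absolute values of its entries are at most $T^{2+\delta}b^c$;
\item some $0/1$ vector $z$ with $z_\one=1$ satisfies $Gz\geq0$;
\item if $\xi\geq 0$ and a real vector $z$ satisfies $Gz\geq-\xi\mathbf 1$, then $|z_\out-\beta z_\one|\leq T^{1+\delta}b^c\,\xi$.
\end{enumerate}
\end{theorem}

When gates are written directly as inequalities, errors can double at every layer. We take from~\cite{krr14} the idea of preventing this by attaching an error-correcting encoding to each state and working with locally consistent distributions. Our task is to do so with an overhead of only about $T$ per layer.

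To see how, view a fractional solution as a distribution over runs of the circuit, most of them correct. Cut a stretch of the circuit into $J$ pieces and make $J$ copies of each piece. A run enters the copy of the $j$-th piece that is named by the $j$-th fingerprint of its state \emph{at the start of the stretch}. If that state is wrong, the run shares a copy with the correct runs for only a few values of $j$, so it has few chances to corrupt them. The position $j$ itself serves as the seed of the fingerprint, so no further copies are needed for averaging over seeds. One level of this recursion multiplies the depth by $J$ and the size by $J^2$.

This plan needs a fingerprint with $J$ seeds, $J$ values and collision probability close to $1/J$. Moreover, the linear program knows only local marginals of the distribution, so the collision bound must have a local proof. We construct such a fingerprint first.

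\subsection{A Fingerprint with a Local Proof of Correctness}\label{sec:finger}

Fix an integer $W\geq6$, which will depend only on $\delta$. After a polynomial increase in the width, we may assume $b=m^m$ for an integer $m\geq2$. Let $D=W^2m$, choose a prime $q$ with $(4D)^W\leq q\leq2(4D)^W$, and set
\[
\F=\F_q,\qquad H=\F^b,\qquad J=q^D,\qquad \zeta=J^{-1+3/W}.
\]
For fixed $W$ we have $\log J=O(m\log m)$, so $J$ is polynomial in $b$. We regard the states of the circuit as points of $H$, and extend each gate to $\F$ by its multilinear polynomial.

Take the complete $m$-ary tree of depth $m$, and identify its leaves with the coordinates in $[b]$. For a \emph{seed} $\omega\in\F^D$ and a state $h\in H$, every node $\nu$ carries a \emph{stream} $s_\nu=(s_{\nu,0},\ldots,s_{\nu,D})$ over $\F$. Put $s_{\nu,0}=h_\nu$ at a leaf, and $s_{\nu,0}=0$ elsewhere. For $t\in[D]$, form a \emph{list} $U_{\nu,t}$ consisting of
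\begin{itemize}
\item all earlier entries $s_{\nu,0},\ldots,s_{\nu,t-1}$ of the stream of $\nu$, followed by
\item the recent entries $s_{\nu',t'}$, $\max\{0,t-W\}\leq t'<t$, of every child $\nu'$ of $\nu$.
\end{itemize}
Let $s_{\nu,t}$ be the value at $\omega_t$ of the polynomial with coefficient list $U_{\nu,t}$. This list has at most $D+mW\leq2D$ entries, and it depends on the seed only through $\omega_1,\ldots,\omega_{t-1}$.

Number the seeds $1,\ldots,J$. The \emph{fingerprint} $\phi_j(h)$ is the stream of the root under the $j$-th seed. It lies in the set $\{0\}\times\F^D$ of size $J$. For a fixed seed, every stream and every list is a linear function of $h$. We call all these linear maps \emph{symbols}. There are at most $2b(D+1)J\leq J^2$ symbols, each with at most $2D$ entries. The coordinate $h_i$ is the symbol $U_{i,1}$.

\begin{definition}\label{def:test}
A \emph{test of width $\kappa$} on $H^p$ is a product of at most $\kappa$ indicator functions, each of which prescribes the value of one symbol of one of the $p$ arguments. For real functions $f,f'$ on $H^p$, write $f\preceq_\kappa f'$ if $f'-f$ is a nonnegative combination of tests of width $\kappa$.
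\end{definition}

These relations may be added and chained. A pointwise inequality $f\leq f'$ gives $f\preceq_\kappa f'$ whenever both sides are determined by the same $\kappa$ symbols. Multiplying $f\preceq_\kappa f'$ by a function $f''\succeq_{\kappa'}0$ gives a relation of width $\kappa+\kappa'$.

For a reference state $g\in H$, define the following functions of $h$:
\[
\Delta_{g,i}=\ind{h_i\neq g_i},\qquad \Delta_g=\sum_{i\in[b]}\Delta_{g,i},\qquad \rho_g=\frac1J\sum_{j\in[J]}\ind{\phi_j(h)=\phi_j(g)}.
\]
Throughout, $\bar f$ stands for $1-f$. The next lemma says that distinct states rarely collide, that equal states always do, and that both facts have proofs of constant width.

\begin{lemma}\label{lem:finger}
For all $g\in H$ and $i\in[b]$, we have $\rho_g\Delta_{g,i}\preceq_3\frac{\zeta}{2b}\Delta_{g,i}$ and $\bar\rho_g\preceq_2\Delta_g$.
\end{lemma}

Let $L$ be the least integer with $J^L\geq T$, and pad the circuit to depth $J^L$ with identity layers. Put
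\[
d=3+\lceil8L/W\rceil,\qquad \chi_g=\rho_g^{\,d}.
\]
The function $\chi_g$ is an average of tests of width $d$, and it closely approximates $\ind{h=g}$.

\begin{lemma}\label{lem:chi}
For every $g$, which we omit from the notation, $\bar\chi\succeq_d0$, and the following hold with width $3d$:
\[
\bar\rho\preceq\bar\chi\preceq d\Delta,\qquad \Delta_i\preceq2\bar\chi,\qquad \rho\bar\chi\preceq\zeta\bar\chi,\qquad \chi\bar\chi\preceq\zeta^d\bar\chi,\qquad \chi\Delta\preceq\Big(\frac{\zeta}{2b}\Big)^d\Delta .
\]
\end{lemma}

From now on $\preceq$ means $\preceq_{4d}$, and the constants hidden in $J^{O(d)}$ are absolute. Note that $J^{O(d)}\leq T^{O(1/W)}J^{O(1)}$, which is an affordable overhead.

\subsection{The Recursive Linear Program}\label{sec:lp}

We use a version of the Sherali--Adams lift~\cite{sa}. For $p\in\{2,3\}$, consider the nonzero $\F$-linear forms $\lambda$ on $H^p$ that are combinations of the entries of at most $4d$ symbols of the arguments. Scale each form so that its first nonzero coefficient is $1$. The \emph{basic functions} are the constant $1$ and the indicators $\ind{\lambda=\alpha}$ with $\alpha\in\F\setminus\{0\}$. Let $V_p$ be their real span.

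\begin{lemma}\label{lem:space}
There are $J^{O(d)}$ basic functions and $J^{O(d)}$ tests of width $4d$. The basic functions form a basis of $V_p$. Every such test lies in $V_p$, and its coordinates are rationals whose numerators and common denominator are at most $J^{O(d)}$ in absolute value. Moreover, let $\xi\geq0$ and let $\pi$ be a linear functional on $V_p$ with $\pi(C)\geq-\xi$ for all tests $C$ of width $4d$. Then $f\succeq0$ implies $\pi(f)\geq-J^{8d}\xi\max f$.
\end{lemma}

A \emph{pseudo-measure} on $H^p$ is a linear functional on $V_p$ that is nonnegative on all tests of width $4d$. In the linear program it is represented by one variable for each basic function and one inequality for each test. Its total mass is not normalized. Algorithm~1 builds the program for a stretch of $J^\ell$ consecutive layers. The arguments $u$, $v$ and $w$ stand for the state at the start of the stretch, the state before a piece, and the state after it.

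\begin{table}[htb]
\centering
\begin{tabular}{l}
\hline
\textbf{Algorithm 1: The Level-$\ell$ Program for a Stretch of $J^\ell$ Layers}\\
\hline
0: Create a pseudo-measure $\pi$ on pairs $(u,w)$, called the \emph{interface}.\\
1: If $\ell=0$ and the layer is $\Gamma$, require $\pi\big(\sum_i\ind{w_i\neq\Gamma_i(u)}\big)\leq0$ and stop.\\
2: Cut the stretch into $J$ pieces of equal length. For each $j\in[J]$:\\
3: \quad Create a pseudo-measure $\pi_j$ on triples $(u,v,w)$.\\
4: \quad For each $\sigma\in\{0\}\times\F^D$, create a separate level-$(\ell-1)$ program\\
\phantom{4:} \quad for the $j$-th piece, with interface $\pi_{j,\sigma}$.\\
5: For every test $C$ of width $2d$ on $H^2$, require:\\
6: \quad $\pi_1(C(u,v))=\pi(C(u,u))$ and $\pi_J(C(u,w))=\pi(C(u,w))$;\\
7: \quad $\pi_{j+1}(C(u,v))=\pi_j(C(u,w))$ for all $j<J$;\\
8: \quad $\pi_{j,\sigma}(C)=\pi_j\big(\ind{\phi_j(u)=\sigma}\,C(v,w)\big)$ for all $j$ and $\sigma$.\\
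\hline
\end{tabular}
\end{table}

The key property is that the mass which starts in the correct state and ends in a wrong one is a small fraction of the mass which starts in a wrong state.

\begin{lemma}\label{lem:sound}
Let $0\leq\ell\leq L$ and $\eta_\ell=\zeta^{d-1}J^{4\ell/W}$. Then $\eta_\ell\leq1/J$. Suppose that the stretch maps a state $g$ to $g'$, and that an assignment violates each constraint of its level-$\ell$ program by at most $\xi$. Then
\[
\pi\big(\chi_g(u)\,\bar\chi_{g'}(w)\big)\leq\eta_\ell\,\pi\big(\bar\chi_g(u)\big)+(3J)^\ell J^{O(d)}\xi .
\]
\end{lemma}

Theorem~\ref{thm:sim} follows by taking $\ell=L$ and fixing the input state.

\subsection{Sparse Linear Programs and Interior Point Methods}

A \emph{midpoint system} is a collection of constraints of the forms $x_i+x_{i'}=2x_{i''}$ and $x_i\geq x_{i'}$. Let $n_0=\lceil T^{2+\delta}b^c\rceil$, with $\delta$ and $c$ as in Theorem~\ref{thm:sim}.

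\begin{lemma}\label{lem:mid}
From a circuit one can construct in NC a midpoint system with $O(n_0)$ constraints and variables, three of which are marked $\zero$, $\one$ and $\out$. The system has a solution with entries in $[-1,1]$, $x_\zero=0$ and $x_\one=1$. Every $x$ that violates each constraint by at most $\xi$ satisfies
\[
|x_\out-x_\zero-\beta(x_\one-x_\zero)|\leq O(n_0^3)\,\xi .
\]
\end{lemma}

\begin{theorem}\label{thm:lp}
Consider systems of at most $n$ linear inequalities in $n$ variables with data in $\{0,\pm1,\pm2\}$, at most three variables in each inequality, and $O(1)$ inequalities containing each variable. It is P-hard under NC reductions to distinguish between two cases:
\begin{itemize}
\item the system has a solution in $[-1,1]^n$;
\item every point violates some inequality by at least $n^{-5}$.
\end{itemize}
If the cases can be distinguished in parallel time $O(n^{1/2-\gamma})$ for some $\gamma\in(0,1/2)$, then all circuits can be evaluated in parallel time $T^{1-\gamma}b^{O(1)}$.
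\end{theorem}

To distinguish the cases, it suffices to minimize the largest violation over the cube to accuracy $n^{-5}/3$. This linear program has small data and an explicit interior point, so a standard interior point method solves it in $O(\sqrt n\log n)$ iterations~\cite{renegar,nn}. Each iteration solves a linear system, which takes polylogarithmic depth~\cite{csanky}. Under the sequentiality hypothesis, therefore, \emph{no method whose iterations are in RNC solves linear programs to accuracy $\epsilon$ in $n^{1/2-\gamma}\log^{O(1)}(n/\epsilon)$ iterations}. The conclusion does not depend on the barrier, the weights or the order of the steps, and the method need not follow a central path.

\subsection{A Dichotomy for the Components}

Suppose that $\cP$ is not a base polytope. By Lemma~\ref{lem:edges}, it has an edge $[y^0-a,y^0+a]$ that is not parallel to any $e_i-e_{i'}$. The entries of $a$ sum to zero, so at least three of them are nonzero. Define
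\[
\psi(x)=\max_{y\in\cP}\langle y-y^0,x\rangle\geq|\langle a,x\rangle| .
\]
Call a linear form $\lambda(x)$ \emph{expressible} if there is a finite sum $\Psi(x,x')$ of copies of $\psi$, applied to tuples of entries of $x$ and of auxiliary variables $x'$, with two properties. First, $|\lambda(x)|\leq O(\Psi(x,x'))$ for all $x$ and $x'$. Second, if $\lambda(x)=0$, then $\Psi(x,x')=0$ for some $x'$ with $\|x'\|_\infty\leq O(\|x\|_\infty)$. A tuple may contain repeated variables, and the constants may depend on $\cP$.

\begin{lemma}\label{lem:express}
If $\cP$ is not a base polytope, then $x_1+x_2-2x_3$ is expressible.
\end{lemma}

Combining Lemmas~\ref{lem:mid} and~\ref{lem:express} gives the hard side of the dichotomy. The easy side follows from the method of~\cite{axiotis}.

\begin{theorem}\label{thm:dich}
Let $\cP$ be a rational polytope with constant coordinate sum.
\begin{enumerate}
\item If $\cP$ is the base polytope of a submodular function, then $\mathrm{DM}(\cP)$ is in RNC.
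\item Otherwise, $\mathrm{DM}(\cP)$ is P-hard under NC reductions, even when $\mu_i\leq4$ for all $i$ and all weights are $O(N^5)$. If these instances can be solved in parallel time $O(N^{1/2-\gamma})$ for some $\gamma\in(0,1/2)$, then all circuits can be evaluated in parallel time $T^{1-\gamma}b^{O(1)}$.
\end{enumerate}
\end{theorem}

The instances in the second part have $R\leq4N$. Their feasible region in~\eqref{dual} has $O(N)$ facets, so path following solves them with $O(\sqrt N\log N)$ linear systems~\cite{nn}. The exponent in the theorem is thus attained.

\begin{example}
Let $\cP$ be the segment with endpoints $\pm(1,-2,1)$. Its components are the second differences $|x_i-2x_{i'}+x_{i''}|$ used in trend filtering~\cite{kim}. Total variation denoising on an arbitrary graph is in RNC. Once second differences on arbitrary triples are also allowed, the problem meets the square-root barrier, although every component has at most three variables and every variable lies in at most four components.
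\end{example}

We close with two limits of these results. They concern parallel time and say nothing about total work. Also, the constant $c$ in Theorem~\ref{thm:sim} grows as $\delta$ decreases, which is why the hypothesis is about circuits that are much deeper than they are wide.

\newpage
\appendix
\begin{center}
{\Large\textbf{Supplement}}
\end{center}

\section{Proof of Lemma~\ref{lem:finger}}

The fingerprint combines polynomial evaluation with tree hashing in the style of~\cite{wc}. All levels of the tree share one seed, and we analyze them by revealing its entries one at a time.

By linearity, a symbol of $h-g$ is determined by the same symbol of $h$. In this proof all streams and lists are evaluated at $h-g$. Define
\[
Z_{\nu,t}=\ind{s_{\nu,0}=\cdots=s_{\nu,t}=0},\qquad \rho_{\nu,t}=\E_\omega Z_{\nu,t},
\]
where $\omega$ is uniform. These are functions of $h$, and $\rho_g=\rho_{\mathrm{root},D}$. If $U_{\nu,t}\neq0$, then $s_{\nu,t}=0$ for at most a fraction
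\[
\theta=2D/q\leq\tfrac12\,q^{-1+1/W}
\]
of the values of $\omega_t$.

\textbf{One window of $W$ steps.} Let $\nu'$ be a child of $\nu$, let $0\leq t_0\leq D-W$, and put $\tau=q^{2-W}$. We claim that
\begin{align}\label{window}
\rho_{\nu,t_0+W}\preceq_2\tau\rho_{\nu,t_0}+\rho_{\nu',t_0}.
\end{align}
For $t_0\leq t\leq t_0+W$, let $X_t=\bar Z_{\nu',t_0}Z_{\nu,t}$. Let $Y_t$ indicate that $s_{\nu',t'}=0$ for all $t_0<t'\leq t$, so that $Y_{t_0}=1$. Fix $t>t_0$ and $\omega_1,\ldots,\omega_{t-1}$. Then, pointwise in $h$,
\[
\E_{\omega_t}[X_tY_t]\leq\theta X_{t-1}Y_{t-1},\qquad \E_{\omega_t}[X_t]\leq\theta X_{t-1}+X_{t-1}Y_{t-1}.
\]
Indeed, $X_t$ and $Y_t$ are nonincreasing in $t$. For the first inequality, $X_{t-1}=1$ implies that the stream of $\nu'$ already has a nonzero entry, so $U_{\nu',t}\neq0$. For the second, $Y_{t-1}=0$ implies that one of the last $W$ entries of that stream is nonzero, so $U_{\nu,t}\neq0$.

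Every term in these inequalities is determined by the two symbols $U_{\nu,t}$ and $U_{\nu',t}$. Hence both hold with $\preceq_2$, and they continue to do so after averaging over the seed. Iterating the first gives $\E[X_tY_t]\preceq_2\theta^{t-t_0}\E X_{t_0}$. Iterating the second then gives
\[
\E X_{t_0+W}\preceq_2(\theta^W+W\theta^{W-1})\,\E X_{t_0}.
\]
The coefficient is at most $(W+1)2^{1-W}q^{-(W-1)^2/W}\leq\tau$. Finally, $X_{t_0}\leq Z_{\nu,t_0}$ and $Z_{\nu,t_0+W}\leq X_{t_0+W}+Z_{\nu',t_0}$. These two inequalities involve only the symbols $s_\nu$ and $s_{\nu'}$, so~\eqref{window} follows.

\textbf{The first claim.} Let $\nu_0=i,\nu_1,\ldots,\nu_m$ be the path from leaf $i$ to the root. We show by induction on $e=0,\ldots,Wm$ that
\[
\Delta_{g,i}\,\rho_{\nu_n,eW}\preceq_3 2^e\tau^{e-n}\Delta_{g,i}\qquad\text{for all }0\leq n\leq m.
\]
For $n=0$ the left side is zero. For $e=0$ the claim holds because $\tau\leq1$. In the remaining cases, multiply~\eqref{window} by $\Delta_{g,i}$ and use $\tau\cdot2^e\tau^{e-n}+2^e\tau^{e-n+1}=2^{e+1}\tau^{e+1-n}$. At $n=m$ and $e=Wm$, the coefficient is
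\[
2^{Wm}q^{-(W-2)(W-1)m}=2^{Wm}q^{-2m}\zeta\leq q^{-m}\zeta\leq\frac{\zeta}{2b}.
\]
Here we used $\zeta=q^{-W^2m+3Wm}$, $q\geq2^W$ and $q\geq2m$.

\textbf{The second claim.} Fix a seed and an internal node $\nu$. The function $O_t=Z_{\nu,t-1}-Z_{\nu,t}$ indicates that the first nonzero entry of $s_\nu$ is at time $t$. It is determined by $U_{\nu,t}$. If $O_t=1$, some child contributes a nonzero entry to that list. Summing over the children $\nu'$, we get
\[
O_t\preceq_1\sum_{\nu'}O_t\,\ind{\text{$\nu'$ contributes a nonzero entry to }U_{\nu,t}}\preceq_2\sum_{\nu'}O_t\bar Z_{\nu',D}.
\]
Since $\sum_tO_t=\bar Z_{\nu,D}$, this gives $\bar Z_{\nu,D}\preceq_2\sum_{\nu'}\bar Z_{\nu,D}\bar Z_{\nu',D}\preceq_2\sum_{\nu'}\bar Z_{\nu',D}$. At a leaf, $\bar Z_{i,D}=\Delta_{g,i}$. Chaining these relations down the tree and averaging over the seed proves $\bar\rho_g\preceq_2\Delta_g$. \qed

\section{Proof of Lemma~\ref{lem:chi}}

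Both $\rho$ and $\bar\rho$ are nonnegative combinations of tests of width $1$. By Lemma~\ref{lem:finger},
\[
\Delta_i=\rho\Delta_i+\bar\rho\Delta_i\preceq_3\tfrac12\Delta_i+\bar\rho ,
\]
so $\Delta_i\preceq_32\bar\rho$. Consequently,
\begin{align}\label{rhorho}
\rho\bar\rho\preceq_3\rho\Delta\preceq_3\frac{\zeta}{2b}\Delta\preceq_3\zeta\bar\rho .
\end{align}
The identity $1-\rho^n=\bar\rho(1+\rho+\cdots+\rho^{n-1})$ shows that $1-\rho^n\succeq_n0$. With $n=d$, it also gives $\bar\rho\preceq_d\bar\chi\preceq_dd\bar\rho$. Together with $\bar\rho\preceq_2\Delta$ and $\Delta_i\preceq_32\bar\rho$, this proves the first two displayed claims.

Multiplying~\eqref{rhorho} by $1+\rho+\cdots+\rho^{d-1}$ gives $\rho\bar\chi\preceq_{d+2}\zeta\bar\chi$. Applying this relation $d$ times gives $\chi\bar\chi\preceq_{2d+1}\zeta^d\bar\chi$. Applying $\rho\Delta\preceq_3\frac{\zeta}{2b}\Delta$ in the same way gives the last claim with width $d+2$. \qed

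\section{Proof of Lemma~\ref{lem:space}}

There are at most $J^2$ symbols, each with at most $J^2$ values. A choice of $4d$ symbols has at most $r=8dD$ entries, and these span at most $q^r=J^{8d}$ forms. This gives both counts.

Two nonproportional linear forms are independent random variables under the uniform distribution on $H^p$. Hence the spaces of mean-zero functions of the different forms $\lambda$ are mutually orthogonal. For a single form, the functions $1$ and $\ind{\lambda=\alpha}$, $\alpha\neq0$, are linearly independent. Thus all basic functions are linearly independent.

A test $C$ of width $4d$ is the indicator of a system of equations $\lambda_n=\alpha_n$, $n\in[r]$, padded with trivial equations if necessary. A nonzero vector in $\F^r$ is orthogonal to exactly $q^{r-1}$ vectors. Therefore
\begin{align}\label{expand}
(q^r-q^{r-1})\,C=\sum_{\upsilon\in\F^r}\mathbf 1\Big[\sum_n\upsilon_n\lambda_n=\sum_n\upsilon_n\alpha_n\Big]-q^{r-1}.
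\end{align}
Each summand is a constant, a basic function, or $1$ minus a sum of $q-1$ basic functions. This proves the statement on coordinates.

For the last statement, write $f=\sum_Cc_CC$ with $c_C\geq0$, omitting tests that vanish identically. Every remaining test is the indicator of an affine subspace of codimension at most $r$, so its mean is at least $J^{-8d}$. Taking means gives $\sum_Cc_C\leq J^{8d}\max f$, and $\pi(f)\geq-\xi\sum_Cc_C$. \qed

\section{Proof of Lemma~\ref{lem:sound}}\label{app:sound}

Since $W\geq6$, we have $\zeta\leq J^{-1/2}$. The choice of $d$ gives $(d-1)/2\geq1+4L/W$, so $\eta_\ell\leq1/J$.

Write $X\lesssim X'$ for $X\leq X'+J^{O(d)}\xi$, where the hidden constant does not depend on $\ell$. We use two rules repeatedly.
\begin{itemize}
\item If $f\preceq f'$ and both functions are bounded by $J^{O(d)}$, then $\pi'(f)\lesssim\pi'(f')$ for every functional $\pi'$ of the program on the corresponding space. This is Lemma~\ref{lem:space}.
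\item The equations in lines 6--8 of Algorithm~1 hold with error at most $2\xi$ when $C$ is replaced by a difference of two averages of tests of width $2d$. Every function to which we apply these equations has this form.
\end{itemize}
We prove the inequality of the lemma with error term $\Lambda_\ell\xi$, where $\Lambda_0=J^{O(d)}$ and $\Lambda_\ell=3J\Lambda_{\ell-1}+J^{O(d)}$. This recurrence gives the stated bound.

\textbf{Level $0$.} Let $E_i=\ind{w_i\neq\Gamma_i(u)}$. If $w_i\neq g'_i$, then either $E_i=1$ or $u$ differs from $g$ at an input of the $i$-th gate. This involves at most three symbols, so $\Delta_{g',i}(w)\preceq_3E_i+\Delta_g(u)$. By Lemma~\ref{lem:chi},
\begin{align*}
\chi_g(u)\bar\chi_{g'}(w)&\preceq d\,\chi_g(u)\Delta_{g'}(w)\preceq d\sum_iE_i+db\,\chi_g(u)\Delta_g(u)\\
&\preceq d\sum_iE_i+2db^2\Big(\frac{\zeta}{2b}\Big)^d\bar\chi_g(u)\preceq d\sum_iE_i+\eta_0\,\bar\chi_g(u).
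\end{align*}
Apply $\pi$, and use $\pi(\sum_iE_i)\leq\xi$ from line 1.

\textbf{Level $\ell\geq1$.} Let $\eta=\eta_{\ell-1}$. Let $g_0=g$, and let $g_j$ be the state after the $j$-th piece, so that $g_J=g'$. For a fixed $j\in[J]$, abbreviate
\[
\chi=\chi_g(u),\qquad\chi'=\chi_{g_{j-1}}(v),\qquad\chi''=\chi_{g_j}(w),\qquad I_j=\ind{\phi_j(u)=\phi_j(g)}.
\]
We track the quantities $p_0=\pi(\chi\bar\chi)$ and $p_j=\pi_j(\chi\bar\chi'')$.

The functions $\chi,\chi',\chi''$ and their complements are nonnegative combinations of tests of width $d$. The same holds for $I_j$ and $\bar I_j$ with width $1$. Dropping such a factor from a product can therefore only increase the product in the order $\preceq$. This gives, with width $3d+1$,
\begin{align}
\chi\bar\chi''&=\chi\bar\chi''\bar\chi'+\chi\bar\chi''\chi'\bar I_j+\chi\bar\chi''\chi'I_j\ \preceq\ \chi\bar\chi'+\chi\bar I_j+I_j\chi'\bar\chi'',\label{split1}\\
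I_j\bar\chi'&=I_j\bar\chi'\chi+I_j\bar\chi'\bar\chi\ \preceq\ \chi\bar\chi'+I_j\bar\chi .\label{split2}
\end{align}
Apply the induction hypothesis to the copy of the $j$-th piece with $\sigma=\phi_j(g)$, using the states $g_{j-1}$ and $g_j$. By line 8,
\begin{align}\label{child}
\pi_j(I_j\chi'\bar\chi'')\lesssim\eta\,\pi_j(I_j\bar\chi')+\Lambda_{\ell-1}\xi .
\end{align}
By lines 6 and 7, $\pi_j(\chi\bar\chi')\lesssim p_{j-1}$. The same lines show that $\pi_j$ and $\pi$ agree within $2J\xi$ on $\chi\bar I_j$ and on $I_j\bar\chi$, which depend only on $u$. Combining these facts with \eqref{split1}--\eqref{child} gives
\[
p_j\lesssim(1+\eta)p_{j-1}+\pi(\chi\bar I_j)+\eta\,\pi(I_j\bar\chi)+\Lambda_{\ell-1}\xi .
\]

We now unroll this recurrence. The powers of $1+\eta$ that appear are at most $3$, because $\eta\leq1/J$. The numbers $p_0$, $\pi(\chi\bar I_j)$ and $\pi(I_j\bar\chi)$ are all at least $-J^{O(d)}\xi$, so each power may be replaced by $3$. Every seed is used by exactly one piece, so $\sum_jI_j=J\rho$, where $\rho=\rho_g(u)$. Hence
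\begin{align*}
p_J&\lesssim3\big[\pi(\chi\bar\chi)+J\pi(\chi\bar\rho)+\eta J\pi(\rho\bar\chi)\big]+3J\Lambda_{\ell-1}\xi\\
&\stackrel{1)}{\lesssim}3\big(\zeta^d+J\zeta^d+\eta J\zeta\big)\pi(\bar\chi)+3J\Lambda_{\ell-1}\xi\\
&\stackrel{2)}{\lesssim}\eta_\ell\,\pi(\bar\chi)+3J\Lambda_{\ell-1}\xi .
\end{align*}
Step 1) uses Lemma~\ref{lem:chi}, including $\chi\bar\rho\preceq\chi\bar\chi$. For step 2), $\eta\geq\zeta^{d-1}$ shows that the coefficient is at most $9J\zeta\eta=9J^{3/W}\eta\leq\eta_\ell$, and $\pi(\bar\chi)\geq-J^{O(d)}\xi$. Finally, line 6 gives $\pi(\chi_g(u)\bar\chi_{g'}(w))\lesssim p_J$. \qed

\section{Proof of Theorem~\ref{thm:sim}}

Let $g$ be the input of the circuit and $g'$ its final state. Take the level-$L$ program for the whole circuit, with interface $\pi$, and add the constraint $\pi(\Delta_g(u))\leq0$. Mark the variables
\[
z_\one=\pi(1),\qquad z_\out=\pi(\ind{w_1=1}).
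\]
Write each equation as two inequalities, and multiply all constraints by the common denominator in~\eqref{expand}. This gives a homogeneous integer system $Gz\geq0$.

\textbf{Size.} Each program of positive level contains $J^2$ programs of the next lower level. There are thus at most $2J^{2L}$ programs in all. By Lemma~\ref{lem:space}, each contributes $J^{O(d)}$ to the dimensions of $G$ and to the sum of the absolute values of its entries. The total is $J^{2L+O(d)}$.

\textbf{A solution.} For a stretch whose pieces pass through the true states $g_0,\ldots,g_J$, let the interface be evaluation at $(g_0,g_J)$, and let $\pi_j$ be evaluation at $(g_0,g_{j-1},g_j)$. Assign the copy $(j,\phi_j(g_0))$ recursively, and set all variables of the other copies to zero. At level $0$, use evaluation at the true pair of states. All constraints then hold. Basic functions take values in $\{0,1\}$, so $z$ is a $0/1$ vector, and $z_\one=1$.

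\textbf{Error tolerance.} If $Gz\geq-\xi\mathbf 1$, then the unscaled constraints are also violated by at most $\xi$. We use the notation of Section~\ref{app:sound}. The added constraint and Lemma~\ref{lem:chi} give $\pi(\bar\chi_g(u))\lesssim0$. Moreover,
\[
\pm\big(\ind{w_1=1}-\beta\big)\preceq\Delta_{g',1}(w)\preceq2\bar\chi_{g'}(w)\preceq2\bar\chi_g(u)+2\chi_g(u)\bar\chi_{g'}(w).
\]
Applying $\pi$ and Lemma~\ref{lem:sound} gives $|z_\out-\beta z_\one|\leq(3J)^LJ^{O(d)}\xi$. This is $J^{L+O(d)}\xi$, because $3^L\leq J^{L/W}\leq J^d$.

\textbf{Parameters.} We have $J^L\leq TJ$ and $d\leq4+8L/W$. The size is therefore at most $T^{2+O(1/W)}J^{O(1)}$, and the error factor is at most $T^{1+O(1/W)}J^{O(1)}$, with absolute constants. Choose $W$ so that both $O(1/W)$ terms are at most $\delta$. Since $J$ is polynomial in the original width, the stated bounds follow.

\textbf{The construction is in NC.} The matrix of each symbol is obtained by running the stream recursion on the unit vectors. This takes $D=O(\log b)$ stages of arithmetic in a field of polylogarithmic size. There are polynomially many programs, tests and forms, and they can be listed in parallel, with repeated forms removed by comparison. Each coefficient of $G$ is then a sum of polynomially many terms given by~\eqref{expand}. No state of the circuit other than its input is used. \qed

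\section{Proofs of Lemma~\ref{lem:mid} and Theorem~\ref{thm:lp}}

\textbf{Lemma~\ref{lem:mid}.} Introduce a variable $x_\zero$. For each column $i$ of $G$, introduce variables $x_i$ and $x_i'$ with $x_i+x_i'=2x_\zero$. For each nonzero row $r$, list $x_i$ exactly $G_{ri}$ times if $G_{ri}>0$, and list $x'_i$ exactly $|G_{ri}|$ times if $G_{ri}<0$. Pad the list with $x_\zero$ until its length is a power of two. Build a complete binary tree on this list, with a new variable at every internal node. Require each such variable to be the midpoint of its two children, and require the root to be at least $x_\zero$.

The system has size $O(n_0)$. The solution from Theorem~\ref{thm:sim} extends to it with $x_\zero=0$ and all entries in $[-1,1]$.

Now suppose that all violations are at most $\xi$, and put $z_i=x_i-x_\zero$. The root of a tree differs from the mean of its leaves by $O(\xi\log n_0)$, and a tree has at most $2n_0$ leaves. Hence $Gz\geq-O(n_0\log n_0)\,\xi\mathbf 1$. Part 3 of Theorem~\ref{thm:sim} completes the proof, since $T^{1+\delta}b^c\leq n_0$. \qed

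\medskip
\textbf{Theorem~\ref{thm:lp}.} Add the equations $x_\zero=0$ and $x_\one=x_\out=1$ to the midpoint system. Give each occurrence of a variable its own copy, and join the copies of each variable by a path of equations. Write every equation as two inequalities. The result has the required form, and we may pad it so that $n=\Theta(n_0)$.

If $\beta=1$, the solution from Lemma~\ref{lem:mid} has $x_\out=1$, by the inequality of that lemma with $\xi=0$. The system is then feasible in the cube.

Suppose that $\beta=0$ and that some point has all violations at most $\xi$. Copies of one variable differ by $O(n\xi)$, so Lemma~\ref{lem:mid} gives $1\leq O(n^4)\,\xi$. Thus $\xi\geq n^{-5}$ once $n$ exceeds a constant, which padding ensures. This proves P-hardness.

For the last statement, take $\delta=\gamma$. The reduction takes polylogarithmic time, and $(2+\gamma)(1/2-\gamma)\leq1-\gamma$ gives $n^{1/2-\gamma}\leq T^{1-\gamma}b^{O(1)}$. \qed

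\section{Proof of Lemma~\ref{lem:express}}

The function $\psi$ is positively homogeneous. It is unchanged when a constant is added to all coordinates, because $\cP$ has constant coordinate sum. The vectors whose maximizing face in $\cP$ is exactly the chosen edge form a nonempty cone that is open in the hyperplane $a^\perp$, and $\psi$ vanishes on this cone. Since $a^\perp$ is not of the form $\{x_i=x_{i'}\}$, the cone contains a vector $x^0$ with distinct entries. After adding a constant, these entries are positive. Let $i_0$ minimize $x^0_i$ over the support of $a$.

\textbf{The form $\langle a,x\rangle$.} Let $X$ be a $k\times k$ matrix whose row $i_0$ is $x$ and whose other entries are auxiliary variables. Let $\Psi$ be the sum of $\psi$ over all columns of $X$, and over all rows $i\neq i_0$ with $a_i\neq0$. Expanding $a^\top Xa$ by rows and by columns, and using $\psi\geq|\langle a,\cdot\rangle|$, gives
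\[
|a_{i_0}|\,|\langle a,x\rangle|\leq\|a\|_\infty\Psi .
\]
Conversely, suppose that $\langle a,x\rangle=0$, and set $X_{ii'}=x_{i'}+t(x^0_i-x^0_{i_0})x^0_{i'}$ with $t\geq0$. Each column is a nonnegative multiple of $x^0$ plus a constant vector, so $\psi$ vanishes on it. Each row that occurs in $\Psi$ equals $x+t(x^0_i-x^0_{i_0})x^0$, where $x_i^0>x^0_{i_0}$. This vector lies in $a^\perp$. Hence $\psi$ vanishes on it when $t$ is a sufficiently large constant multiple of $\|x\|_\infty$.

\textbf{A weighted average.} Replacing $a$ by $-a$ if necessary, assume that $a$ has at least two positive entries. Substitute $x_1$ at one positive entry, $x_2$ at the other positive entries, and $x_3$ everywhere else. This expresses $\alpha x_1+(1-\alpha)x_2-x_3$ for some $\alpha\in(0,1)$.

\textbf{The midpoint.} Add up the expressions for the four equations
\begin{align*}
\alpha x_1+(1-\alpha)x'_1&=x'_3,&\alpha x_3+(1-\alpha)x'_2&=x'_3,\\
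\alpha x_3+(1-\alpha)x'_1&=x'_4,&\alpha x_2+(1-\alpha)x'_2&=x'_4 .
\end{align*}
A signed sum of their residuals equals $\alpha(x_1+x_2-2x_3)$, which gives the first property. If $x_1+x_2=2x_3$, then all four equations hold with $x_1'=0$, $x_2'=\alpha(x_1-x_3)/(1-\alpha)$, $x_3'=\alpha x_1$ and $x_4'=\alpha x_3$. This gives the second property. \qed

\section{Proof of Theorem~\ref{thm:dich}}

\subsection{Base Polytopes}

The argument is the cut approximation method of~\cite{axiotis}, arranged to make its parallel time explicit. Assume $k\geq2$. Scale the instance by a constant so that all component functions $F_r$ are integer valued, and let $F=\sum_rF_r$.

For every $\alpha\in\R$, the set $\{i:x_i^*>\alpha\}$ is the smallest minimizer of $F(S)+\alpha|S|$~\cite[Chapter 8]{bach}. The entries of $x^*$ are polynomially bounded, so it suffices to find this set for polynomially many integers $\alpha$ in parallel. An element belongs to the smallest minimizer exactly when charging it one more unit increases the minimum value. It therefore suffices to compute the minimum value of an integer DSFM instance with $|S_r|\leq k$ and polynomially bounded values. We again call this instance $F=\sum_{r\in[R]}F_r$.

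Multiply it by $Q=k^4R+2$. We maintain integer vectors $y_r\in\cB_r$, starting from greedy vertices. Let $y=\sum_ry_r$ and $y^-=\sum_i\min\{y_i,0\}$, so that $y^-\leq\min F$. For distinct $i,i'\in S_r$, compute by enumeration
\[
c_r(i,i')=\min\{F_r(S)-y_r(S):\ S\subseteq S_r,\ i\in S,\ i'\notin S\}.
\]
For $S\subseteq S_r$, let $c_r(S)$ be the sum of $c_r(i,i')$ over $i\in S$ and $i'\in S_r\setminus S$. As in~\cite{devanur},
\begin{align}\label{cutapprox}
c_r(S)/k^2\leq F_r(S)-y_r(S)\leq c_r(S).
\end{align}
All three terms vanish for $S=\emptyset$ and $S=S_r$. For other sets, the first inequality follows from the definition of $c_r$. For the second, $S$ is a union of intersections of the minimizing sets, and a nonnegative submodular function is subadditive under both operations.

Form a network with an arc $(i,i')$ of capacity $\lfloor c_r(i,i')/k^2\rfloor$ for every $r,i,i'$. Give each element $i$ an arc from the source of capacity $\max\{-y_i,0\}$ and an arc to the sink of capacity $\max\{y_i,0\}$. An integer maximum flow for polynomially bounded capacities can be found in RNC~\cite{kuw}. For each unit of flow on the arc $(i,i')$ of component $r$, add $e_i-e_{i'}$ to $y_r$. By~\eqref{cutapprox}, $y_r$ stays in $\cB_r$. The quantity $y^-$ increases by the value of the flow.

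The cut whose source side contains the set of elements $S$ has capacity at least
\[
\big(y(S)-y^-\big)+\frac{F(S)-y(S)}{k^2}-k^2R\ \geq\ \frac{\min F-y^-}{k^2}-k^2R .
\]
Hence, after logarithmically many repetitions, $\min F-y^-\leq k^4R+1<Q$. Since $\min F$ is a multiple of $Q$, this determines it.

\subsection{Other Polytopes}

Start from the system of Lemma~\ref{lem:mid}. Replace each midpoint equation by the sum from Lemma~\ref{lem:express}, with its own auxiliary variables. Replace each inequality $x_i\geq x_{i'}$ by the term $|x_i-x_{i'}|-(x_i-x_{i'})$. Then give each occurrence of a variable in these terms its own copy, and join the copies of each variable by a path of terms $|x_i-x_{i'}|$. Keep the marks $\zero$, $\one$ and $\out$ on one copy each.

Let $\Psi(x)$ be the sum of all terms. It is nonnegative and positively homogeneous, and we may pad it to have $N=\Theta(n_0)$ variables. The two lemmas provide a point $\hat x$ and an integer constant $c_1$ with
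\[
\Psi(\hat x)=0,\qquad\hat x_\one-\hat x_\zero=1,\qquad\|\hat x\|_2^2\leq c_1N .
\]
For any $x$, the copies of a variable differ by at most $\Psi(x)$. Since $\psi$ is Lipschitz, choosing one copy of each variable gives a point that violates each constraint of the midpoint system by $O(\Psi(x))$. Thus, for an integer $\Lambda=O(N^3)$,
\begin{align}\label{decode}
|x_\out-x_\zero-\beta(x_\one-x_\zero)|\leq\Lambda\Psi(x).
\end{align}

Let $M_2=20c_1N$. Let $M_1$ be $\Lambda M_2^2$ times a common denominator of the entries of $y^0$. Consider
\[
\min_x\ M_1\Psi(x)-M_2(x_\one-x_\zero)+\frac12\|x\|_2^2 .
\]
After collecting the linear terms, this is an instance of $\mathrm{DM}(\cP)$ with weights $O(N^5)$, and it can be constructed in NC. Each element is incident to at most one of the original terms, two path edges and one modular component. So $\mu_i\leq4$.

At the point $M_2\hat x/\|\hat x\|_2^2$, the objective equals $-M_2^2/(2\|\hat x\|_2^2)\leq-10M_2$. The optimal value is no larger, so $x^*_\one-x^*_\zero\geq10$. Since the optimal value is negative, we also have
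\[
M_1\Psi(x^*)\leq\max_x\Big\{M_2(x_\one-x_\zero)-\frac12\|x\|_2^2\Big\}=M_2^2 .
\]
The right side of~\eqref{decode} is therefore at most $1$ at $x^*$.

If $\|x-x^*\|_\infty\leq1$, it follows that $x_\out-x_\zero\leq3$ when $\beta=0$, and $x_\out-x_\zero\geq7$ when $\beta=1$. Hence any solution of the instance reveals the value of the circuit. Since $N=O(T^{2+\delta}b^c)$, both claims follow as in the proof of Theorem~\ref{thm:lp}. \qed

\end{document}
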